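\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=3.2cm,bottom=3.2cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\prt}[1]{\left(#1\right)}

\title[Large deviations for multiplicative systems]{Large deviation inequalities for
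multiplicative systems and polynomial smoothness of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(X_i)_{i\geq1}$ be a multiplicative system in a separable real Banach space $B$:
its mixed moments over distinct indices vanish, as they do for martingale differences.
We prove that Azuma's inequality holds for all bounded multiplicative systems in $B$,
up to the constant in the exponent, if and only if $B$ admits a separating polynomial.
For an infinite-dimensional $\mathbb L^q$ space, $1\leq q<\infty$, this means that $q$
is an even integer. In spaces with a separating polynomial, multiplicative systems with
semi-exponential tails also satisfy the large deviation bound known for martingales,
with the same power of $n$. In all other spaces, the weak law of large numbers fails for
some bounded multiplicative system, and the convergence can be arbitrarily slow for
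bounded stationary ergodic ones.
\end{abstract}

\maketitle

\section{Introduction}

Let $(B,\norm{\cdot})$ be a non-zero separable real Banach space, let $(X_i)_{i\geq1}$
be $B$-valued random variables and put $S_n:=X_1+\dots+X_n$. A bound on
\begin{equation}\label{eq:LD}
\PP\prt{\max_{1\leq k\leq n}\norm{S_k}>nx},\qquad n\geq1,\ x>0,
\end{equation}
requires an assumption on the dependence between the $X_i$ and an assumption on the
geometry of $B$. The weaker the first one is, the stronger the second one has to be.

On the real line, the basic estimate is Azuma's inequality
\begin{equation}\label{eq:azuma}
\PP\prt{\abs{S_n}>x}\leq 2\exp\left\{-\frac{x^2}{2\sum_{i=1}^nb_i^2}\right\},
\qquad\text{where }\abs{X_i}\leq b_i .
\end{equation}
It is usually quoted for martingale differences. However, Azuma \cite{Azuma} proved it
for every \emph{multiplicative system}, that is, assuming only that
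$\E[X_{i_1}\cdots X_{i_k}]=0$ for all $k\geq1$ and $i_1<\dots<i_k$. This condition
involves neither a filtration nor an order on the indices. In this paper, we determine
the Banach spaces to which Azuma's theorem extends. The following results are known.
\begin{itemize}
\item For independent centered vectors in the unit ball, the law of large numbers holds
exactly when $B$ is B-convex, or equivalently has non-trivial type (Beck \cite{Beck}).
For martingale differences in the unit ball, it holds exactly when $B$ is $r$-smooth,
after renorming, for some $r>1$ (Pisier \cite{Pisier75}).

\item Pinelis \cite{Pinelis} extended \eqref{eq:azuma} to martingales in $2$-smooth
spaces, such as $\mathbb L^q$ for $2\leq q<\infty$. Fan and Giraudo \cite{FG} deduced
that in these spaces \eqref{eq:LD} is $O(\exp\{-cx^{2\alpha}n^\alpha\})$ if the
martingale differences satisfy, for some $\alpha\in(0,1)$,
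\begin{equation}\label{eq:tail}
\PP\prt{\norm{X_i}>t}\leq C_1\exp\left\{-t^{\frac{2\alpha}{1-\alpha}}\right\},
\qquad i\geq1,\ t>0 .
\end{equation}
The power $\alpha$ is optimal already for real martingales \cite{LV,FGL}, and so is the
rate $n^{-p/2}$ under a bounded moment of order $p\geq2$ \cite{LV}.

\item Bounded real multiplicative systems are dominated in the convex order by
independent signs (Jakubowski and Kwapie\'n \cite{JK}, see also \cite{Karagulyan}). This
settles the case $X_i=\xi_ix_i$, with real $\xi_i$ and deterministic vectors $x_i$, for
which type $2$ is enough.

\item Moment inequalities of even order for real multiplicative systems can be found in
\cite{LS} and, under the name of superorthogonality, in \cite{GPRY}. The work closest
to ours is that of Pisier \cite{Pisier00} on $p$-orthogonal sums. When $q$ is an even
integer, it bounds the moment of order $q$ of $S_n$ in a commutative or non-commutative
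$\mathbb L^q$ space.
\end{itemize}

One might expect smoothness of order two to be sufficient for multiplicative systems as
well. It is not: we shall see that Azuma's theorem extends to $\mathbb L^4$, whereas in
$\mathbb L^3$ even the law of large numbers fails. The right condition is the existence
of a separating polynomial, a notion from the theory of infinitely differentiable
functions on Banach spaces. Moreover, there is no intermediate behaviour: either all
bounded multiplicative systems have sub-Gaussian sums, or no non-trivial bound on
\eqref{eq:LD} holds for any $n$.

Conditioning, stopping and truncation, on which the martingale proofs are based, do not
preserve multiplicativity. We replace them by a deterministic inequality between
$\norm{x_1+\dots+x_n}^p$ and a multilinear polynomial in $x_1,\dots,x_n$
(Proposition~\ref{prop:pointwise}), obtained by a saddle point argument.

We now give the definitions that we need. We write
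$\norm{X}_p:=(\E\norm{X}^p)^{1/p}$, and $(\eps_i)$ denotes independent uniform signs,
independent of all the other variables.

\begin{Definition}
Let $k\geq1$ be an integer. A finite or infinite sequence $(X_i)$ of $B$-valued random
variables is \emph{$k$-orthogonal} if $\norm{X_i}_k<\infty$ for all $i$ and
\[
\E\, M(X_{i_1},\dots,X_{i_k})=0
\]
for all distinct indices $i_1,\dots,i_k$ and all bounded symmetric $k$-linear forms $M$
on $B$. It is a \emph{multiplicative system} if it is $k$-orthogonal for every $k\geq1$.
\end{Definition}

Centered martingale differences and reversed martingale differences with moments of all
orders are multiplicative. So are their permutations, and mixtures of the resulting laws
as long as the moments remain finite.

If $B$ has a Schauder basis and the $\norm{X_i}$ have moments of all orders, the
definition simply says that $(f(X_i))$ is a real multiplicative system for each
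$f\in B^*$. Indeed, in finite dimension the forms $f\otimes\dots\otimes f$ span the
symmetric forms, and one passes to the limit along the basis projections by dominated
convergence.

\begin{Definition}
A \emph{$k$-homogeneous polynomial} on $B$ is a function $x\mapsto M(x,\dots,x)$, where
$M$ is a bounded $k$-linear form. A \emph{polynomial} is a finite sum of such functions.
A polynomial $P$ is \emph{separating} if $P(0)=0$ and $\inf_{\norm{x}=1}P(x)>0$.
\end{Definition}

This notion is due to Kurzweil \cite{Kurzweil}. If $P_1+\dots+P_k$ is separating and
$P_j$ is $j$-homogeneous, then $\sum_jP_j^{2(k!)/j}$ is separating and homogeneous (see
\cite{FPWZ}). Hence $B$ admits a separating polynomial if and only if it has the
following property for some $d$ and $L$.

\begin{Definition}
The space $B$ is \emph{$(d,L)$-polynomial} if there is a symmetric $d$-linear form $M$
of norm at most $L$ such that $M(x,\dots,x)\geq\norm{x}^d$ for all $x\in B$.
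\end{Definition}

Necessarily, $d$ is even and $L\geq1$. If $q$ is an even integer, then $\mathbb L^q$ and
the Schatten class $\mathcal S^q$ are $(q,1)$-polynomial, by H\"older's inequality.

\section{Main results}

Our first theorem is the characterization announced above.

\begin{theorem}\label{th:main}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] The space $B$ admits a separating polynomial.
\item[(ii)] There is a constant $D$ such that every multiplicative system in $B$ with
$\norm{X_i}\leq b_i$ almost surely, for some constants $b_i>0$, satisfies
\begin{equation}\label{eq:azumaB}
\PP\prt{\max_{1\leq k\leq n}\norm{S_k}>x}\leq
2\exp\left\{-\frac{x^2}{D\sum_{i=1}^nb_i^2}\right\},\qquad n\geq1,\ x>0.
\end{equation}
\item[(iii)] For every multiplicative system $(X_i)_{i\geq1}$ with values in the unit
ball of $B$, the sequence $S_n/n$ tends to $0$ in probability.
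\item[(iv)] There are $n\geq1$ and $\theta<1$ such that $\PP(\norm{S_n}=n)\leq\theta$
for every multiplicative system $X_1,\dots,X_n$ with values in the unit ball of $B$.
\end{enumerate}
If $B$ is $(d,L)$-polynomial, then $D$ can be chosen to depend only on $d$ and $L$.
\end{theorem}

\begin{remark}
By results of Deville \cite{Deville89,Deville90} (see also \cite[Chapter V]{DGZ}), (i)
holds if and only if $B$ contains no copy of $c_0$ and carries a non-zero $C^\infty$
function with bounded support. Thus multiplicative systems detect smoothness of infinite
order, in the same way as martingales detect uniform smoothness. By the same references,
an infinite-dimensional space satisfying (i) contains a copy of $\ell^q$ for some even
integer $q$.
\end{remark}

\begin{remark}
The assertions of Theorem~\ref{th:main} imply that $B$ has type $2$
(Lemma~\ref{lem:rad}) and is a UMD space. For the latter, one can repeat M.~Riesz's
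argument for even exponents. Let $B$ be $(d,L)$-polynomial, let $f$ be a $B$-valued
trigonometric polynomial with mean zero and let $\tilde f$ be its conjugate function.
Then $M(f+\mathrm i\tilde f,\dots,f+\mathrm i\tilde f)$ has mean zero, so that
\[
\|\tilde f\|_d^d\leq L\sum_{j=1}^d\binom dj\|f\|_d^j\|\tilde f\|_d^{d-j}.
\]
Hence the Hilbert transform is bounded on $\mathbb L^d_B$, and $B$ is UMD by
\cite{Bourgain}.
\end{remark}

Inequality \eqref{eq:azumaB} comes from the next result, in which the variables need not
be bounded and only the mixed moments of one order have to vanish.

\begin{theorem}\label{th:moments}
Let $B$ be $(d,L)$-polynomial. There is a constant $C$, depending only on $d$ and $L$,
with the following property. If $p$ is a positive multiple of $d$ and $X_1,\dots,X_n$ is
$p$-orthogonal, then
\begin{equation}\label{eq:rosenthal}
\norm{S_n}_p\leq C\sqrt p\,
\bigg\|\Big(\E_\eps\Big\|\sum_{i=1}^n\eps_iX_i\Big\|^2\Big)^{1/2}\bigg\|_p
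+Cp\,\Big\|\max_{1\leq i\leq n}\norm{X_i}\Big\|_p,
\end{equation}
where $\E_\eps$ is the expectation over the signs, and
\begin{equation}\label{eq:rio}
\norm{S_n}_p\leq C\sqrt p\,\Big(\sum_{i=1}^n\norm{X_i}_p^2\Big)^{1/2}.
\end{equation}
If moreover $p\geq4$, then \eqref{eq:rio} holds with $S_n$ replaced by
$\max_{1\leq k\leq n}\norm{S_k}$.
\end{theorem}

\begin{remark}
For martingales, inequalities of these forms are due to Pinelis \cite{Pinelis} and Rio
\cite{Rio}. The factor $\sqrt p$ is needed for independent signs. The factor $p$ in
\eqref{eq:rosenthal} is then needed for real martingales, since the best constant in the
square function inequality is $p-1$ for $p\geq2$ \cite{Burkholder}. Compared with
\cite{Pisier00}, the space is general, and $p$ may tend to infinity while the space stays
fixed. This is what leads to exponential bounds.
\end{remark}

\begin{corollary}\label{cor:LD}
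Let $B$ be $(d,L)$-polynomial, $n\geq1$ and $x>0$.
\begin{enumerate}
\item[(a)] If $(X_i)_{i\geq1}$ is a multiplicative system satisfying \eqref{eq:tail},
then
\[
\PP\prt{\max_{1\leq k\leq n}\norm{S_k}>nx}\leq
e^{2d}\max\{1,C_1\}\exp\left\{-c\,x^{2\alpha}n^\alpha\right\},
\]
where $c>0$ depends only on $\alpha$, $d$ and $L$.
\item[(b)] If $p\geq4$ is a multiple of $d$, $(X_i)_{i\geq1}$ is $p$-orthogonal and
$\sup_i\E\norm{X_i}^p\leq C_2$, then, with $C$ as in Theorem~\ref{th:moments},
\[
\PP\prt{\max_{1\leq k\leq n}\norm{S_k}>nx}\leq C_2\,(C\sqrt p)^p\,x^{-p}n^{-p/2}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The powers of $n$ are optimal, by the martingale examples of \cite{LV,FGL}. Part (a)
assumes less than \cite{FG} on the sequence and more on the space.
Theorem~\ref{th:main} shows that the additional assumption on the space is unavoidable.
\end{remark}

We turn to the spaces without a separating polynomial. There, the law of large numbers
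cannot be ensured by any finite number of the moment identities that martingale
differences satisfy.

\begin{theorem}\label{th:failure}
Assume that $B$ admits no separating polynomial.
\begin{enumerate}
\item[(a)] Let $n,m\geq1$ and $\delta>0$. There is a multiplicative system
$X_1,\dots,X_n$, taking finitely many values in the unit ball, such that
\[
\PP\prt{X_1=\dots=X_n\text{ and }\norm{X_1}=1}\geq1-\delta.
\]
It can be chosen so that the tensors $\E[X_{i_1}\otimes\dots\otimes X_{i_k}]$, for
$k\leq m$ and indices which need not be distinct, are those of a martingale difference
sequence $(\eps_iY)_{1\leq i\leq n}$ with $\norm Y\leq1$.
\item[(b)] There is a multiplicative system $(X_i)_{i\geq1}$ in the unit ball such that
$\norm{S_n}/n\to1$ almost surely along a deterministic subsequence.
\item[(c)] For every sequence $\delta_n\to0$, there is a strictly stationary and ergodic
multiplicative system in the unit ball such that $\PP(\norm{S_n}=n)\geq\delta_n$ for all
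large $n$.
\end{enumerate}
\end{theorem}

The degree of the polynomial also has a probabilistic meaning.

\begin{theorem}\label{th:degree}
For a real number $p\geq1$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The number $p$ is an even integer and $B$ is $(p,L)$-polynomial for some $L$.
\item[(ii)] There is a constant $C$ such that every multiplicative system in $B$
satisfies
\[
\PP\prt{\norm{S_n}\geq nx}\leq Cx^{-p}n^{-p/2}\max_{1\leq i\leq n}\E\norm{X_i}^p,
\qquad n\geq1,\ x>0.
\]
\item[(iii)] There are $n\geq1$ and $\theta<1$ such that every multiplicative system in
$B$ satisfies $\PP(\norm{S_n}\geq n)\leq\theta\max_{1\leq i\leq n}\E\norm{X_i}^p$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $\theta=1$, the bound in (iii) holds for arbitrary random vectors, by Markov's
inequality. For $p=2$, (i) says that $B$ is isomorphic to a Hilbert space, and the
statement is in the spirit of Kwapie\'n's characterizations \cite{Kwapien}.
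\end{remark}

For $\ell^q$, we give an explicit counterexample, whose length is a power of the
dimension.

\begin{theorem}\label{th:lq}
Suppose that $q\in[1,\infty)$ is not an even integer, and put
$\gamma:=\inf_{j\in\{2,4,\dots\}}\abs{1/j-1/q}>0$. If $1\leq n\leq\frac12N^{\gamma/6}$,
there is a multiplicative system $X_1,\dots,X_n$ in the unit ball of $\ell^q_N$ such that
$\PP(\norm{S_n}=n)\geq1/2$.
\end{theorem}

\begin{corollary}\label{cor:Lq}
Let $1\leq q<\infty$ and let $B$ be a separable infinite-dimensional $\mathbb L^q$ space
or the Schatten class $\mathcal S^q$. The assertions of Theorem~\ref{th:main} hold if and
only if $q$ is an even integer.
\end{corollary}

Indeed, these spaces contain $\ell^q_N$ isometrically for all $N$, so that
Theorem~\ref{th:lq} rules out \eqref{eq:azumaB} when $q$ is not an even integer.

\begin{remark}
Corollary~\ref{cor:Lq} also follows from Theorem~\ref{th:main} and Kurzweil's result
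\cite{Kurzweil} on separating polynomials in $\ell^q$. We do not claim that the exponent
$\gamma/6$ is optimal. For martingale differences in the unit ball of $\ell^q_N$, with
$q>1$, the conclusion of Theorem~\ref{th:lq} is possible only for $n$ below a bound which
does not depend on $N$.
\end{remark}

\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{th:moments}}

Let $M$ be the form given by the assumption and $P(x):=M(x,\dots,x)$. We equip the
complexification of $B$ with the complex norm
\[
\norm{x+\mathrm iy}:=\sup_{t\in\mathbb R}\norm{x\cos t-y\sin t}.
\]
It extends the norm of $B$ and dominates $\norm x$ and $\norm y$. Hence the complex
multilinear extension of $M$ has norm at most $\Lambda:=2^dL$. Linear functionals and
polynomials on $B$ are extended in the same way.

Write $p=dl$, and let $M_p$ be the bounded symmetric $p$-linear form such that
$M_p(x,\dots,x)=P(x)^l$. For $x_1,\dots,x_n\in B$, put
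\begin{gather*}
s:=\sum_{i=1}^nx_i,\qquad
\rho:=\Big\|\sum_{i=1}^n\eps_ix_i\Big\|_2,\qquad
\tau:=\sqrt p\,\rho+p\max_{1\leq i\leq n}\norm{x_i},\\
H:=p!\sum_{i_1<\dots<i_p}M_p(x_{i_1},\dots,x_{i_p}).
\end{gather*}
The theorem rests on the following deterministic inequality.

\begin{proposition}\label{prop:pointwise}
There is a constant $C_0$, depending only on $d$ and $L$, such that
\[
\norm s^p\leq2^{p+1}H+(C_0\tau)^p .
\]
\end{proposition}

We first collect some estimates for independent sums. We use the Kahane--Khintchine
inequality $\norm{\sum_i\eps_ix_i}_r\leq\sqrt{r-1}\,\rho$, valid for $r\geq2$ in every
normed space (see \cite[Chapter 1]{dlPG}).

\begin{lemma}\label{lem:rad}
We have $\rho^2\leq\Lambda\sum_i\norm{x_i}^2$. Furthermore, let $W=\sum_i\xi_ix_i$, where
the $\xi_i$ are independent centered complex variables with $\abs{\xi_i}\leq6$. Then
$\norm W_r\leq12\sqrt r\,\rho$ for $r\geq2$, and
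\begin{equation}\label{eq:subg}
\E\exp\left\{\lambda\norm W^2\right\}\leq\frac32
\qquad\text{if }\lambda\geq0\text{ and }\lambda\rho^2\leq\frac1{2400}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_j:=\sum_{i\leq j}\eps_ix_i$ and $z:=\norm{Z_n}_d$. By Jensen's inequality,
$\norm{Z_{j-1}}_d\leq z$ and $\norm{x_j}\leq z$. In the expansion of
$P(Z_{j-1}+\eps_jx_j)$, the term which is linear in $x_j$ has mean zero. Therefore
\[
\E P(Z_j)-\E P(Z_{j-1})\leq L\sum_{k=2}^d\binom dkz^{d-k}\norm{x_j}^k
\leq\Lambda z^{d-2}\norm{x_j}^2 .
\]
Summing over $j$ and using $z^d\leq\E P(Z_n)$ gives
$\rho^2\leq z^2\leq\Lambda\sum_j\norm{x_j}^2$.

A centered real variable with values in $[-6,6]$ is dominated by $6\eps_1$ in the convex
order. Applying this to the real parts of the $\xi_i$, and then to their imaginary parts,
we get $\norm W_r\leq12\norm{\sum_i\eps_ix_i}_r\leq12\sqrt r\,\rho$. Finally,
\[
\E\exp\left\{\lambda\norm W^2\right\}
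\leq1+\sum_{j\geq1}\frac{(288\,j\lambda\rho^2)^j}{j!}
\leq\sum_{j\geq0}(288\,e\lambda\rho^2)^j\leq\sum_{j\geq0}3^{-j}=\frac32 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
We write $H$ as an integral against a Riesz product. When $\norm s$ is large, we remove
the oscillation of the integrand by an exponential tilt, as in Cram\'er's method.

\smallskip\noindent\emph{Step 1: a family of integral formulas for $H$.}
The function $f(z):=P(\sum_iz_ix_i)^l$ is a homogeneous polynomial of degree $p$ on
$\mathbb C^n$. Writing $\partial_i=\partial/\partial z_i$, we have
\[
H=\Big[\prod_{i=1}^n(1+\partial_i)f\Big](0).
\]
Let $\zeta_1,\dots,\zeta_n$ be independent copies of $2e^{\mathrm iT}$, where $T$ has
density $(1+\cos t)/(2\pi)$ on $[0,2\pi]$. Then $\E\zeta_i=1$ and $\E\zeta_i^j=0$ for
$j\geq2$. Integrating the Taylor series term by term, we find that for every entire
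function $g$ on $\mathbb C^n$ and all real $\beta_1,\dots,\beta_n$,
\[
\E\,g(\beta_1\zeta_1,\dots,\beta_n\zeta_n)
=\Big[\prod_{i=1}^n(1+\beta_i\partial_i)g\Big](0).
\]

Let $a_1,\dots,a_n\in[-1/2,1/2]$, $\beta_i:=1/(1+a_i)$ and
$g(z):=\exp\{-\sum_ia_iz_i\}f(z)$. By the Leibniz rule,
$H=[\prod_i(1+a_i+\partial_i)g](0)$. Consequently,
\begin{equation}\label{eq:formula}
H=\prod_{i=1}^n(1+a_i)\cdot
\E\bigg[\exp\Big\{-\sum_{i=1}^na_i\beta_i\zeta_i\Big\}\,
P\Big(\sum_{i=1}^n\beta_i\zeta_ix_i\Big)^l\bigg].
\end{equation}
Since $0<\beta_i\leq2$ and $\abs{\zeta_i-1}\leq3$, Lemma~\ref{lem:rad} applies to
\[
W:=\sum_{i=1}^n\beta_i(\zeta_i-1)x_i .
\]

\smallskip\noindent\emph{Step 2: small sums.}
Put $K:=200\Lambda\sqrt d$. Taking $a_i=0$ in \eqref{eq:formula}, we obtain
\[
\abs H\leq\Lambda^l\,\E\norm{s+W}^p\leq\Lambda^p\prt{\norm s+12\sqrt p\,\rho}^p .
\]
If $\norm s\leq K\tau$, it follows that
\[
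\norm s^p-2^{p+1}H\leq(K\tau)^p+\big(4\Lambda(K+12)\tau\big)^p\leq(C_0\tau)^p,
\qquad C_0:=5\Lambda(K+12).
\]
From now on, we assume that $\norm s>K\tau$. It is enough to prove that
$H\geq2^{-p-1}\norm s^p$.

\smallskip\noindent\emph{Step 3: the saddle point.}
Let $V$ be the set of the vectors $y$ in the real linear span of $x_1,\dots,x_n$ such
that $\norm{y-s}\leq\norm s/2$. For $y\in V$, define linear functionals by
\[
\psi_y(w):=\frac{d\,M(y,\dots,y,w)}{P(y)},\qquad\varphi_y:=l\psi_y .
\]
Thus $\varphi_y$ is the derivative of $\log P^l$ at $y$. As $P(y)\geq\norm y^d$, we have
\[
\norm{\varphi_y}\leq\frac{\Lambda p}{\norm y}\leq\frac{2\Lambda p}{\norm s},
\qquad\text{hence}\qquad\abs{\varphi_y(x_i)}\leq\frac{2\Lambda}K\leq\frac12 .
\]
The map
\[
\Phi(y):=\sum_{i=1}^n\frac{x_i}{1+\varphi_y(x_i)}
\]
is therefore continuous on $V$. Every $\chi\in B^*$ satisfies
$\sum_i\chi(x_i)^2\leq\norm\chi^2\rho^2$. If $\norm\chi\leq1$, the Cauchy--Schwarz
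inequality then gives
\[
\abs{\chi(\Phi(y)-s)}\leq2\sum_{i=1}^n\abs{\varphi_y(x_i)}\abs{\chi(x_i)}
\leq\frac{4\Lambda p\rho^2}{\norm s}\leq\frac{4\Lambda}{K^2}\norm s\leq\frac{\norm s}2 .
\]
So $\Phi$ maps the finite-dimensional compact convex set $V$ into itself. By Brouwer's
theorem, it has a fixed point $y$.

We use \eqref{eq:formula} with $a_i:=\varphi_y(x_i)$. Then $\sum_i\beta_ix_i=y$, so that
\[
\sum_{i=1}^n\beta_i\zeta_ix_i=y+W,\qquad
\sum_{i=1}^na_i\beta_i\zeta_i=\sum_{i=1}^n\frac{a_i}{1+a_i}+l\psi_y(W).
\]
We arrive at
\begin{equation}\label{eq:saddle}
H=\prod_{i=1}^n\Big[(1+a_i)e^{-a_i/(1+a_i)}\Big]\cdot P(y)^l\cdot\E\big[R(W)^l\big],
\qquad R(w):=e^{-\psi_y(w)}\frac{P(y+w)}{P(y)} .
\end{equation}
The product is at least $1$, because $\log(1+a)\geq a/(1+a)$ for $a>-1$. Moreover,
$P(y)^l\geq\norm y^p\geq2^{-p}\norm s^p$. Since $H$ is real, so is the last factor in
\eqref{eq:saddle}. It remains to show that this factor is at least $1/2$.

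\smallskip\noindent\emph{Step 4: the remainder.}
Fix a complex vector $w$ and put $u:=2\Lambda d\norm w/\norm y$. The coefficient of $z^j$
in $P(y+zw)/P(y)$ equals $1$ for $j=0$ and $\psi_y(w)$ for $j=1$. For $j\geq1$, its
modulus is at most
\[
\binom dj\Lambda\prt{\frac{\norm w}{\norm y}}^j\leq\frac{(u/2)^j}{j!}.
\]
In particular $\abs{\psi_y(w)}\leq u/2$, so that the coefficient of $z^j$ in
$e^{-z\psi_y(w)}$ is bounded by $(u/2)^j/j!$ as well. Multiplying the two series, we see
that $z\mapsto R(zw)$ has constant term $1$, no linear term, and a coefficient of $z^j$
bounded by $u^j/j!$. Using $e^u\leq u+e^{u^2}$, we get
\[
\abs{R(w)-1}\leq e^u-1-u\leq e^{u^2}-1 .
\]
Since $\norm y\geq\norm s/2$ and $dl=p$, this yields
\[
\abs{R(w)^l-1}\leq\prt{1+\abs{R(w)-1}}^l-1\leq\exp\left\{\lambda\norm w^2\right\}-1,
\qquad\lambda:=\frac{16\Lambda^2dp}{\norm s^2}.
\]
We have $\lambda\rho^2\leq16\Lambda^2d/K^2=1/2500$. By \eqref{eq:subg},
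$\E\abs{R(W)^l-1}\leq1/2$, which ends the proof.
\end{proof}

We can now prove the theorem. Apply Proposition~\ref{prop:pointwise} to
$x_i=X_i(\omega)$ and take expectations. By $p$-orthogonality, $\E H=0$, and
\eqref{eq:rosenthal} follows with the constant $C_0$.

For \eqref{eq:rio}, put $v:=\sum_i\norm{X_i}_p^2$ and $I:=\{i:\norm{X_i}_p^2>v/p\}$. The
set $I$ has at most $p$ elements, hence $\sum_{i\in I}\norm{X_i}_p\leq\sqrt{pv}$. We
apply \eqref{eq:rosenthal} to the $p$-orthogonal family $(X_i)_{i\notin I}$. By
Lemma~\ref{lem:rad} and Minkowski's inequality in $\mathbb L^{p/2}$, the first term is at
most $C_0\sqrt{\Lambda pv}$. For the second one, we have
\[
\E\max_{i\notin I}\norm{X_i}^p\leq\sum_{i\notin I}\norm{X_i}_p^p
\leq v\,(v/p)^{p/2-1}\leq\prt{2\sqrt{v/p}}^p .
\]
Thus $\norm{S_n}_p\leq\kappa\sqrt v$, where $\kappa:=(1+C_0\sqrt\Lambda+2C_0)\sqrt p$.

Finally, let $p\geq4$. Following the bisection argument of M\'oricz \cite{Moricz}, we
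show by induction on $n$ that $\norm{\max_{k\leq n}\norm{S_k}}_p\leq7\kappa\sqrt v$.
Choose $h\in\{1,\dots,n\}$ such that $\sum_{i<h}\norm{X_i}_p^2$ and
$\sum_{i>h}\norm{X_i}_p^2$ are both at most $v/2$. With empty maxima equal to $0$,
\[
\max_{k\leq n}\norm{S_k}\leq\norm{S_h}
+\Big(\max_{k<h}\norm{S_k}^p+\max_{h<k\leq n}\norm{S_k-S_h}^p\Big)^{1/p}.
\]
The induction hypothesis applies to the two shorter families. Hence the $\mathbb L^p$
norm of the right-hand side is at most $(1+7\cdot2^{1/p-1/2})\kappa\sqrt v$, and
$1+7\cdot2^{-1/4}\leq7$. Theorem~\ref{th:moments} is proved.

\subsection{Proof of Corollary~\ref{cor:LD}}

Part (b) follows from Theorem~\ref{th:moments} and Markov's inequality.

For (a), we use the following observation. Let $Z\geq0$ satisfy
$\E Z^p\leq A\,(\sigma p^{1/(2\alpha)})^p$ for all positive multiples $p$ of $2d$, where
$\alpha\in(0,1]$ and $A,\sigma>0$. Then
\begin{equation}\label{eq:momtail}
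\PP(Z>t)\leq e^{2d}\max\{1,A\}\exp\left\{-\Big(\frac t{e\sigma}\Big)^{2\alpha}\right\},
\qquad t>0.
\end{equation}
Indeed, put $u:=(t/(e\sigma))^{2\alpha}$. If $u<2d$, there is nothing to prove.
Otherwise, Markov's inequality for the largest multiple $p$ of $2d$ not exceeding $u$
gives $\PP(Z>t)\leq Ae^{-p}\leq Ae^{2d-u}$.

Put $\nu:=(1-\alpha)/(2\alpha)$. Under \eqref{eq:tail}, we have for $p\geq1$
\[
\E\norm{X_i}^p\leq C_1\Gamma(1+\nu p)\leq C_1(1+\nu p)^{\nu p}
\leq C_1\big((1+\nu)^\nu p^\nu\big)^p .
\]
Since $\nu+1/2=1/(2\alpha)$, Theorem~\ref{th:moments} allows us to apply
\eqref{eq:momtail} to $Z=\max_{k\leq n}\norm{S_k}$, with $A=C_1$,
$\sigma=C(1+\nu)^\nu\sqrt n$ and $t=nx$.

\subsection{Proof of Theorem~\ref{th:failure}}

We equip the algebraic tensor power $B^{\otimes k}$ with the projective norm
\[
\norm t_\pi:=\inf\Big\{\sum_jc_j:\ t=\sum_jc_j\,u_{j,1}\otimes\dots\otimes u_{j,k},\
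c_j\geq0,\ \norm{u_{j,i}}=1\Big\},
\]
all the sums being finite. The dual of this space is the space of bounded $k$-linear
forms on $B$.

\begin{lemma}\label{lem:HB}
Let $I$ be a non-empty finite set of positive integers. Assume that no polynomial
$\sum_{k\in I}P_k$, with $P_k$ $k$-homogeneous, is separating. Then for each $\eta>0$
there is a random unit vector $U$, taking finitely many values, such that
$\norm{\E U^{\otimes k}}_\pi<\eta$ for all $k\in I$.
\end{lemma}

\begin{proof}
Otherwise, the convex hull of $\{(u^{\otimes k})_{k\in I}:\norm u=1\}$ lies at a positive
distance from $0$ in $\bigoplus_{k\in I}B^{\otimes k}$. By the Hahn--Banach theorem,
there are bounded $k$-linear forms $M_k$ such that $\sum_{k\in I}M_k(u,\dots,u)\geq1$ on
the unit sphere. This contradicts the assumption.
\end{proof}

\emph{Proof of (a).} We may assume that $m\geq n$. Let $\eta>0$ be small and let $U$ be
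given by Lemma~\ref{lem:HB} for $I=\{1,\dots,m\}$. The tensor $\E U^{\otimes k}$ is
symmetric. By the polarization formula, it can be written as a finite sum
\[
\E U^{\otimes k}=\sum_jc_{k,j}u_{k,j}^{\otimes k},\qquad
\norm{u_{k,j}}=1,\qquad\sum_j\abs{c_{k,j}}\leq\frac{k^k}{k!}\,\eta .
\]
Vandermonde matrices being invertible, there are signed measures
$\lambda_1,\dots,\lambda_m$ on $\{1/m,2/m,\dots,1\}$ such that
$\int t^j\,\mathrm d\lambda_k(t)=\mathbf 1_{\{j=k\}}$ for $1\leq j,k\leq m$. Let $\sigma$
be the sum, over $k$ and $j$, of the images of $c_{k,j}\lambda_k$ under
$t\mapsto tu_{k,j}$. This is a finitely supported signed measure on the unit ball, and
\begin{equation}\label{eq:sigma}
\int x^{\otimes k}\,\mathrm d\sigma(x)=\E U^{\otimes k}\quad(1\leq k\leq m),\qquad
\abs\sigma(B)\leq A_m\eta,
\end{equation}
where $A_m$ depends only on $m$. We take $\eta\leq1/A_m$.

For $\omega\in\{-1,1\}^n$, let $\Delta_\omega(x):=(\omega_1x,\dots,\omega_nx)$, and let
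$\Delta(x):=(x,\dots,x)$. Denoting by $\nu$ the law of $U$, we define two measures on
$B^n$ by
\[
\mu:=\Delta_*(\nu-\sigma)+\sum_\omega(\Delta_\omega)_*\abs\sigma,\qquad
\tilde\mu:=(1-\sigma(B))\,\delta_0+\sum_\omega(\Delta_\omega)_*\abs\sigma .
\]
Since $\abs\sigma-\sigma\geq0$, we have $\mu\geq\Delta_*\nu\geq0$. Also $\tilde\mu\geq0$,
and the two measures have the same total mass $a\leq1+(2^n+1)A_m\eta$. By
\eqref{eq:sigma}, they have the same moments up to order $m$.

The probability measure $\tilde\mu/a$ is the law of $(\eps_1Y,\dots,\eps_nY)$ for some
$Y$ in the unit ball. Let $(X_1,\dots,X_n)$ have the law $\mu/a$. As $m\geq n$, this is a
multiplicative system. Its terms are all equal to the same unit vector with probability
at least $1/a$, which exceeds $1-\delta$ if $\eta$ is small enough.

\smallskip
\emph{Proof of (b).} A concatenation of independent multiplicative systems is
multiplicative. To see this, given distinct indices, choose a block which contains one of
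them and condition on all the other blocks.

We concatenate independent systems provided by (a). The $j$-th one has length $n_j$ and
is taken with $\delta=2^{-j}$. The lengths are chosen so that $n_j/N_j\to1$, where
$N_j:=n_1+\dots+n_j$. By the Borel--Cantelli lemma, almost surely
$\norm{S_{N_j}}\geq n_j-N_{j-1}$ for all large $j$. Hence $\norm{S_{N_j}}/N_j\to1$.

\smallskip
\emph{Proof of (c).} Choose positive integers $k_1<k_2<\dots$ such that
$\delta_n\leq2^{-j-2}$ for $n\geq k_j$, and put $l_j:=2k_{j+1}$. Consider independent and
identically distributed blocks, built as follows. The length of a block is $l_j$ with a
probability proportional to $2^{-j}/l_j$. Given its length, the block is a system provided
by (a) with $\delta=1/2$.

The mean length is finite. Let $(X_i)$ be the stationary version of the concatenation of
these blocks. It is ergodic, since it is defined on a Kakutani tower over a Bernoulli
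shift. Conditionally on the endpoints of the blocks, it is a concatenation of independent
multiplicative systems, so it is multiplicative.

The block containing the time $1$ has length $l_j$ with probability $2^{-j}$, and given
its length, the position of the time $1$ in it is uniform. Let $k_j\leq n<k_{j+1}$. With
probability at least $2^{-j}\cdot\frac12\cdot\frac12\geq\delta_n$, this block has length
$l_j$, contains $\{1,\dots,n\}$ and consists of one repeated unit vector. On this event,
$\norm{S_n}=n$.

\subsection{Proof of Theorem~\ref{th:main}}

Assume (i), so that $B$ is $(d,L)$-polynomial for some $d$ and $L$, and put
$v:=\sum_{i=1}^nb_i^2$. By Theorem~\ref{th:moments}, we can apply \eqref{eq:momtail} with
$\alpha=A=1$ and $\sigma=C\sqrt v$. This gives
\[
\PP\prt{\max_{1\leq k\leq n}\norm{S_k}>x}\leq\exp\left\{2d-\frac{x^2}{e^2C^2v}\right\}.
\]
A probability does not exceed its power $1/(3d)$, and $e^{2/3}<2$. Hence (ii) holds with
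$D=3de^2C^2$. It is clear that (ii) implies (iii) and (iv). If (i) fails, then (iii) and
(iv) fail by parts (b) and (a) of Theorem~\ref{th:failure}, respectively.

\subsection{Proof of Theorem~\ref{th:degree}}

We need a second way to correct the moments of $(U,\dots,U)$, in which each order is
treated at its own scale.

\begin{lemma}\label{lem:correction}
Let $U$ be a random unit vector taking finitely many values. For $1\leq k\leq n$, let
$\tau_k>\norm{\E U^{\otimes k}}_\pi$ and $r_k>0$. There are finitely supported
non-negative measures $\mu_1,\dots,\mu_n$ on $B^n$ such that
\begin{enumerate}
\item $\mu_k$ is carried by $\{\max_i\norm{x_i}\leq r_k\}$ and has mass at most
$\binom nk\tau_kr_k^{-k}$;
\item if $\mu_0$ is the law of $(U,\dots,U)$ and $\mu:=\mu_0+\mu_1+\dots+\mu_n$, then
$\mu/\mu(B^n)$ is the law of a multiplicative system.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and write $\E U^{\otimes k}=\sum_jc_j\,u_{j,1}\otimes\dots\otimes u_{j,k}$, with
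unit vectors $u_{j,t}$, $c_j\geq0$ and $\sum_jc_j\leq\tau_k$. Let $\omega$ be uniformly
distributed over the elements of $\{-1,1\}^k$ such that $\omega_1\cdots\omega_k=-1$. For
$A=\{i_1<\dots<i_k\}\subset\{1,\dots,n\}$, let $\mu_{A,j}$ be the law of the $n$-tuple
defined by $x_{i_t}=r_k\omega_tu_{j,t}$ for $1\leq t\leq k$ and $x_i=0$ for $i\notin A$.

The product of the $\omega_t$ over a non-empty proper subset of $\{1,\dots,k\}$ has mean
zero. Hence, for every non-empty set of indices $A'$,
\[
\int\bigotimes_{i\in A'}x_i\,\mathrm d\mu_{A,j}=
\begin{cases}
-r_k^k\,u_{j,1}\otimes\dots\otimes u_{j,k}&\text{if }A'=A,\\
0&\text{otherwise.}
\end{cases}
\]
With $\mu_k:=r_k^{-k}\sum_{\abs A=k}\sum_jc_j\mu_{A,j}$, we obtain
$\int\bigotimes_{i\in A'}x_i\,\mathrm d\mu=0$ for every non-empty $A'$.
\end{proof}

In Theorem~\ref{th:degree}, (i) implies (ii) by \eqref{eq:rio} and Markov's inequality,
and (ii) implies (iii) by taking $n$ large.

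Assume that (i) fails, and fix $n\geq1$ and $\eta>0$. If $p$ is an integer, there is no
separating $p$-homogeneous polynomial; for odd $p$, this is automatic. Lemma~\ref{lem:HB}
with $I=\{p\}$ then gives $U$ such that $\norm{\E U^{\otimes p}}_\pi<\eta$. If $p$ is not
an integer, let $U$ be any fixed unit vector.

We apply Lemma~\ref{lem:correction}. For $k=p$, if this case occurs, we take
$\tau_k=\eta$ and $r_k=1$. For $k\neq p$, we take any admissible $\tau_k$ and choose $r_k$
such that $\tau_kr_k^{p-k}=\eta$. Then, for each $i$,
\[
\int\norm{x_i}^p\,\mathrm d\mu\leq1+\sum_{k=1}^n\binom nk\tau_kr_k^{p-k}\leq1+2^n\eta,
\]
whereas $\mu\prt{\norm{x_1+\dots+x_n}\geq n}\geq1$. After normalization, we obtain a
multiplicative system such that
\[
\PP\prt{\norm{S_n}\geq n}\geq\frac1{1+2^n\eta}\max_{1\leq i\leq n}\E\norm{X_i}^p>0 .
\]
As $n$ and $\eta$ are arbitrary, (iii) fails.

\subsection{Proof of Theorem~\ref{th:lq}}

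Let $m:=\lfloor\sqrt N\rfloor$, and denote $m^2$ of the basis vectors of $\ell^q_N$ by
$e_{a,b}$, $1\leq a,b\leq m$. Let $J_1,\dots,J_m$ be independent and uniformly
distributed on $\{1,\dots,m\}$. We consider the random unit vector
\[
U:=\sum_{a=1}^mV_a,\qquad V_a:=m^{-1/q}\eps_ae_{a,J_a},
\]
and we estimate its moments in the projective norm.

Put $t_{a,j}:=\E V_a^{\otimes j}$. This tensor vanishes for odd $j$ and equals
$m^{-1-j/q}\sum_be_{a,b}^{\otimes j}$ for even $j$. If $E$ is a set of at most $m^2$
basis vectors and $j\geq2$, then
\[
\Big\|\sum_{e\in E}e^{\otimes j}\Big\|_\pi\leq\min\{m^2,m^{2j/q}\}.
\]
The first bound is the triangle inequality. The second one follows from the identity
\[
\sum_{e\in E}e^{\otimes j}=\E\bigotimes_{i=1}^j\Big(\sum_{e\in E}\omega_{e,i}\,e\Big),
\]
where the vectors $(\omega_{e,1},\dots,\omega_{e,j})$, $e\in E$, are independent and
uniformly distributed over the sign vectors with product $1$. Consequently, for every
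$G\subset\{1,\dots,m\}$ and every even $j\geq2$,
\begin{equation}\label{eq:diag}
\Big\|\sum_{a\in G}t_{a,j}\Big\|_\pi\leq m^{-\abs{1-j/q}}\leq m^{-\gamma j}.
\end{equation}

By independence of the $V_a$,
\[
\E U^{\otimes k}=\sum_{\mathcal P}\ \sum_{(a_A)_{A\in\mathcal P}\text{ distinct}}\
\bigotimes_{A\in\mathcal P}t_{a_A,\abs A}.
\]
Here $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ into sets of even size, and
the factor indexed by $A$ occupies the positions which belong to $A$.

Fix such a partition, with $r$ parts, and assign to each $a\in\{1,\dots,m\}$ an
independent uniform label $\chi(a)\in\mathcal P$. The probability that $\chi(a_A)=A$ for
all $A\in\mathcal P$ is $r^{-r}$ if the $a_A$ are distinct, and $0$ otherwise. Hence the
inner sum equals
\[
r^r\,\E\bigotimes_{A\in\mathcal P}\Big(\sum_{a:\,\chi(a)=A}t_{a,\abs A}\Big).
\]
By \eqref{eq:diag}, its projective norm is at most $r^rm^{-\gamma k}$. Since $r\leq k/2$
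and there are at most $k^k$ partitions,
\[
\norm{\E U^{\otimes k}}_\pi<\tau_k:=k^{2k}m^{-\gamma k}.
\]

We have $m\geq\sqrt N/2$ and $\gamma\leq1/2$, so the assumption on $n$ gives
$n^3m^{-\gamma}\leq1/2$. Apply Lemma~\ref{lem:correction} with $r_k=1$ for all $k$. The
measure $\mu$ is carried by $n$-tuples of vectors of the unit ball, and
\[
\mu(B^n)\leq1+\sum_{k=1}^n\binom nk\tau_k\leq1+\sum_{k=1}^n\prt{n^3m^{-\gamma}}^k\leq2 .
\]
Since $\mu\geq\mu_0$, the multiplicative system with law $\mu/\mu(B^n)$ satisfies
$\PP(\norm{S_n}=n)\geq1/2$. Theorem~\ref{th:lq} is proved.

\begin{thebibliography}{99}

\bibitem{Azuma}
K.~Azuma, \emph{Weighted sums of certain dependent random variables}, T\^ohoku Math. J.
\textbf{19} (1967), 357--367.

\bibitem{Beck}
A.~Beck, \emph{A convexity condition in Banach spaces and the strong law of large
numbers}, Proc. Amer. Math. Soc. \textbf{13} (1962), 329--334.

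\bibitem{Bourgain}
J.~Bourgain, \emph{Some remarks on Banach spaces in which martingale difference
sequences are unconditional}, Ark. Mat. \textbf{21} (1983), 163--168.

\bibitem{Burkholder}
D.~L. Burkholder, \emph{Sharp inequalities for martingales and stochastic integrals},
Ast\'erisque \textbf{157--158} (1988), 75--94.

\bibitem{dlPG}
V.~H. de~la Pe\~na and E.~Gin\'e, \emph{Decoupling: from dependence to independence},
Springer, New York, 1999.

\bibitem{Deville89}
R.~Deville, \emph{Geometrical implications of the existence of very smooth bump
functions in Banach spaces}, Israel J. Math. \textbf{67} (1989), 1--22.

\bibitem{Deville90}
R.~Deville, \emph{A characterization of $C^\infty$-smooth Banach spaces}, Bull. London
Math. Soc. \textbf{22} (1990), 13--17.

\bibitem{DGZ}
R.~Deville, G.~Godefroy and V.~Zizler, \emph{Smoothness and renormings in Banach
spaces}, Longman, Harlow, 1993.

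\bibitem{FPWZ}
M.~Fabian, D.~Preiss, J.~H.~M. Whitfield and V.~Zizler, \emph{Separating polynomials on
Banach spaces}, Quart. J. Math. Oxford \textbf{40} (1989), 409--422.

\bibitem{FG}
X.~Fan and D.~Giraudo, \emph{Large deviation inequalities for martingales in Banach
spaces}, arXiv:1909.05584 (2019).

\bibitem{FGL}
X.~Fan, I.~Grama and Q.~Liu, \emph{Large deviation exponential inequalities for
supermartingales}, Electron. Commun. Probab. \textbf{17} (2012), no.~59.

\bibitem{GPRY}
P.~T. Gressman, L.~B. Pierce, J.~Roos and P.-L. Yung, \emph{A new type of
superorthogonality}, Proc. Amer. Math. Soc. \textbf{152} (2024), 665--675.

\bibitem{JK}
J.~Jakubowski and S.~Kwapie\'n, \emph{On multiplicative systems of functions}, Bull.
Acad. Polon. Sci. S\'er. Sci. Math. \textbf{27} (1979), 689--694.

\bibitem{Karagulyan}
G.~A. Karagulyan, \emph{Probability inequalities for multiplicative sequences of random
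variables}, Proc. Amer. Math. Soc. \textbf{149} (2021), 3725--3737.

\bibitem{Kurzweil}
J.~Kurzweil, \emph{On approximation in real Banach spaces}, Studia Math. \textbf{14}
(1954), 214--231.

\bibitem{Kwapien}
S.~Kwapie\'n, \emph{Isomorphic characterizations of inner product spaces by orthogonal
series with vector valued coefficients}, Studia Math. \textbf{44} (1972), 583--595.

\bibitem{LV}
E.~Lesigne and D.~Voln\'y, \emph{Large deviations for martingales}, Stochastic Process.
Appl. \textbf{96} (2001), 143--159.

\bibitem{LS}
M.~Longnecker and R.~J. Serfling, \emph{Moment inequalities for $S_n$ under general
dependence restrictions, with applications}, Z. Wahrsch. Verw. Gebiete \textbf{43}
(1978), 1--21.

\bibitem{Moricz}
F.~M\'oricz, \emph{Moment inequalities and the strong laws of large numbers}, Z.
Wahrsch. Verw. Gebiete \textbf{35} (1976), 299--314.

\bibitem{Pinelis}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces},
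Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{Pisier75}
G.~Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math.
\textbf{20} (1975), 326--350.

\bibitem{Pisier00}
G.~Pisier, \emph{An inequality for $p$-orthogonal sums in non-commutative $L_p$},
Illinois J. Math. \textbf{44} (2000), 901--923.

\bibitem{Rio}
E.~Rio, \emph{Moment inequalities for sums of dependent random variables under
projective conditions}, J. Theoret. Probab. \textbf{22} (2009), 146--163.

\end{thebibliography}

\end{document}
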